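\documentclass[final]{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\iwid}{\mathrm{wid}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Asymptotic Optimality of Interval Scaling and Squaring]{On the Asymptotic Optimality of Interval Scaling and Squaring among Polynomial Matrix Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The width of an enclosure of the interval matrix exponential depends heavily on the formula that is evaluated. This paper determines how much can be gained by rewriting that formula. We consider $n\times n$ interval matrices whose centers are dissipative and have spectral norm at most $T$, where $n,T\to\infty$ with $\log\log T=o(\log n)$ and $\log\log n=o(\log T)$. Among all formulas made of linear combinations and products of matrices, of any length, the least worst-case amplification of small input widths is $T^{(1/2+o(1))\log_2 n}$. Scaling and squaring, with a suitable evaluation of the scaled series, attains this value, whereas the exact range amplifies by at most $n^2$. The lower bound is unconditional, and one skew-symmetric matrix serves for all formulas. When $m$ linear solves and complex coefficients are allowed, the least first-order amplification becomes $T^{(1+o(1))\log n/\log m}$, provided that $m$ is superpolylogarithmic in $nT$ and subpolynomial in $\min\{n,T\}$. It is polynomial in $nT$ if and only if $m$ is at least a fixed positive power of $\min\{n,T\}$.
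\end{abstract}

\maketitle

\section{Introduction}

When the matrix of a linear differential equation ${\bf y}'=A{\bf y}$ is only known to lie in an interval matrix $[A]$, rigorous bounds on the solutions are obtained from an enclosure of $\exp([A]):=\{\exp(A):A\in[A]\}$. Goldsztejn \cite{G} (see also \cite{GN}) proved that enclosing this set with a prescribed accuracy is NP-hard. He then compared three ways of writing the exponential for interval evaluation: the Taylor series, its Horner form, and scaling and squaring. In his experiment on $[A_\epsilon]:=A+[-\epsilon,\epsilon]$, the output width is proportional to $\epsilon$ over a wide range, and the ratio drops from $2.86\times10^{10}$ for the Horner form to $8.59\times10^{3}$ for scaling and squaring. It is natural to ask how far this can go. Can a still better formula remove the dependency loss?

We study this question on matrices for which the exact range is narrow. Let $\D(n,T)$ be the set of $A\in\R^{n\times n}$ such that $\|A\|_2\le T$ and $A$ is dissipative, i.e.\ $A+A^*$ is negative semidefinite. Such matrices satisfy $\|\exp(tA)\|_2\le1$ for $t\ge0$. Iterating the variation of constants formula therefore gives
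\begin{equation}\label{eq:exact}
\|\exp(A')-\exp(A)\|_2\le e^{n\epsilon}-1\qquad\text{for all }A'\in[A_\epsilon].
\end{equation}
Scaling and squaring can be much more pessimistic than this.

\begin{example}\label{ex:hadamard}
Let $n=2h^2$ with $h$ a power of two, and let $H$ be a symmetric orthogonal matrix of order $h^2$ with entries $\pm1/h$. Put
\[
\Gamma:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A:=T\,H\otimes\Gamma .
\]
Then $\exp(tA)=\cos(tT)I+\sin(tT)H\otimes\Gamma$. To first order, squaring an enclosure of $\exp(tA)$ of small uniform width multiplies this width by $2(|\cos tT|+h|\sin tT|)$. If $T=2^{s+1}\pi/3$, the last $s$ squarings multiply it by $(1+\sqrt{3n/2})^{s}$. On the other hand, $\exp(A)=\cos(T)I+T^{-1}\sin(T)A$, and this formula needs no product at all.
\end{example}

Thus a matrix that is bad for one formula may be harmless for another. We nevertheless prove that the growth seen in the example cannot be avoided. Let $\sigma_m(n,T)$ be the least worst-case first-order amplification of widths on $\D(n,T)$, over all formulas for the exponential that use at most $m$ linear solves and any number of linear combinations and products (cf.\ Section~\ref{s:IA}). Logarithms are in base two. Suppose that
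\begin{equation}\label{eq:regime}
n,T\to\infty,\qquad \log\log T=o(\log n),\qquad\log\log n=o(\log T),
\end{equation}
which includes $T=n^a$ for every fixed $a>0$. The main result, Theorem~\ref{thm:main}, states that
\[
\sigma_0(n,T)=T^{(\frac12+o(1))\log n}\qquad\text{and}\qquad\sigma_m(n,T)=T^{(1+o(1))\frac{\log n}{\log m}},
\]
the second equality being valid when $m$ is superpolylogarithmic in $nT$ and subpolynomial in $\min\{n,T\}$. The operator of \cite{G} attains the first value when $\log n=o(\log T)$. A small change in its initial step attains it throughout \eqref{eq:regime}. For real formulas without solves, the lower bound is also proved for every input width $\epsilon>0$, on a matrix that does not depend on the formula (Theorem~\ref{thm:poly}). The lower bounds are proved in Section~\ref{s:lower} and the matching algorithms are analyzed in Section~\ref{s:upper}.

Earlier work has mostly dealt with particular methods. Gambill and Skeel \cite{GS} showed that a computation of logarithmic depth reduces the wrapping effect to a polynomial growth in time, and the same mechanism underlies Subsection~\ref{ss:SS}. Frommer and Hashemi \cite{FH} compare enclosures of the exponential based on Taylor, Pad\'e and Chebyshev approximations and on contour integrals. Spectral decompositions and related approaches are studied in \cite{HHR,Mi,Re}. The NP-hardness results \cite{G,KKMN} concern the accurate computation of the range, and give no bound on the loss incurred on narrow inputs. Our class of formulas is the one of Jarlebring, Fasi and Ringh \cite{JFR}. The idea of proving that no program in an algebraic model has a given numerical behavior goes back to Miller \cite{Ml}. We know of no earlier superpolynomial lower bound on the dependency loss that holds for this whole class.

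The results have two limitations. First, they are asymptotic. The constants are far too large for small matrices, and the case where $n$ is fixed and $T\to\infty$ is not covered. Second, they concern formulas that operate on whole matrices with scalar coefficients. Centered forms \cite{OM}, changes of basis and entrywise expressions are outside the class. Indeed, \eqref{eq:exact} is itself a centered enclosure, so the results show that centering achieves something that no polynomial matrix formula can.

\section{Interval Analysis}\label{s:IA}

We refer to \cite{Ne} for interval arithmetic. Throughout the paper $n\ge2$, $T\ge1$ and
\[
\ell:=\lceil\log(nT)\rceil .
\]

\subsection{Interval matrices and their widths}

The matrix $E$ has all its entries equal to one, so $[A_\epsilon]=[A-\epsilon E,A+\epsilon E]$. The absolute value $|X|$ and the width $\iwid[X]$ are taken entrywise. The infinity norm is denoted by $\|\cdot\|$ and the spectral norm by $\|\cdot\|_2$. As in \cite{G}, an enclosure $[X]$ is assessed by $\|\iwid[X]\|$. We will use $\|E\|_2=n$ and
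\begin{equation}\label{eq:norms}
\|X\|\le\sqrt n\,\|X\|_2,\qquad\bigl\|\,|X|\,\bigr\|_2\le\sqrt n\,\|X\|_2 .
\end{equation}
Real intervals satisfy $\iwid(\alpha[x]+\beta[y])=|\alpha|\,\iwid[x]+|\beta|\,\iwid[y]$. For any $x\in[x]$ and $y\in[y]$, the product $[x][y]$ contains $x[y]$ and $[x]y$. Hence
\begin{equation}\label{eq:wid}
\iwid([x][y])\ge\max\bigl\{|x|\,\iwid[y],\ |y|\,\iwid[x]\bigr\}.
\end{equation}

\subsection{Formulas and their interval evaluation}

\begin{definition}
A formula $F$ is a finite sequence of terms that starts with $I$ and the input $A$. Each later term is a linear combination $\alpha X+\beta Y$ with $\alpha,\beta\in\C$, a product $XY$, or a solve $X^{-1}Y$, where $X$ and $Y$ are earlier terms. The last term is $F(A)$. The formula is polynomial if it has no solve, and real if all its coefficients are real. It is defined at $A$ if all the matrices to be inverted are nonsingular.
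\end{definition}

Terms may be reused freely. The Taylor, Horner, Paterson--Stockmeyer and Chebyshev schemes are polynomial formulas, with or without scaling and squaring. Pad\'e approximants and discretized contour integrals are formulas with solves.

For a real polynomial formula, $[F]([A])$ denotes its evaluation in exact interval arithmetic. An actual method also rounds outward and adds remainders that contain the null matrix. Since interval operations are inclusion-increasing, its output contains $[F]([A])$.

\subsection{Amplification of the input width}

For a formula defined at $A$, the first-order radius $R_X$ of each term $X$ is defined by $R_I:=0$, $R_A:=E$ and
\begin{equation}\label{eq:rules}
\begin{aligned}
R_{\alpha X+\beta Y}&:=|\alpha|R_X+|\beta|R_Y,\\
R_{XY}&:=R_X|Y|+|X|R_Y,\\
R_{X^{-1}Y}&:=|X^{-1}|\,\bigl(R_Y+R_X\,|X^{-1}Y|\bigr).
\end{aligned}
\end{equation}
These are the usual rules obtained by differentiating the three operations. If the input is $[A_\epsilon]$ and each operation returns the smallest intervals (discs in the complex case) that are valid for independent operands, then the radius computed for $X$ is $\epsilon R_X+O(\epsilon^2)$.

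\begin{definition}
The amplification of $F$ at $A$ is $\sigma(F,A):=\|R_{F(A)}\|$. Furthermore,
\[
\sigma_m(n,T):=\inf_F\ \sup_{A\in\D(n,T)}\sigma(F,A),
\]
where $F$ ranges over the formulas with at most $m$ solves that are defined and satisfy $\|F(A)-\exp(A)\|_2\le\frac12$ at every $A\in\D(n,T)$.
\end{definition}

The weak accuracy requirement only strengthens the lower bounds. By \eqref{eq:exact}, the corresponding amplification for the interval hull of $\exp([A_\epsilon])$ is at most $n^2$.

\section{Lower Bounds on the Overestimation of Matrix Formulas}\label{s:lower}

The proof compares two effects of a product. On a suitable test matrix, multiplying by the nonscalar part of any term amplifies widths by almost $\sqrt n$, relative to the size of that part. At the same time, a product can only halve the scale at which a function of the eigenvalues resembles a polynomial of low degree. To obtain $e^{\ii x}$ from $x\in[-T,T]$, about $\log T$ halvings are needed. This count is expressed by a seminorm, so that sums and cancellations cannot defeat it.

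\subsection{Test matrices}

Let $\Lambda\subset[-T,T]$ be a nonempty set of at most $k$ points, and suppose that
\[
\mu:=\frac{\sqrt n}{23k}\ge1 .
\]
An \emph{average} is a convex combination $c$ of the evaluations at the points of $\Lambda$. Given an average, define for $p:\Lambda\to\C$
\[
\|p\|:=\max_{x\in\Lambda}|p(x)|,\qquad\nu(p):=\|p-c(p)\|,\qquad\omega(p):=|c(p)|+\mu\,\nu(p).
\]
The \emph{symbol} of a term of a formula is the function that maps $x$ to the value of this term for the scalar input $\ii x$. We will look for a seminorm $N$ on $\C^\Lambda$ that satisfies
\begin{align}
N(pq)&\le\omega(q)N(p)+\omega(p)N(q),\label{eq:P}\\
N(q/p)&\le\omega(1/p)\bigl(N(q)+\omega(q/p)N(p)\bigr).\label{eq:S}
\end{align}
The next lemma turns such a seminorm into a lower bound. Its proof uses the classical projectors associated with a finite affine plane.

\begin{lemma}\label{lem:test}
There exist an average $c$ and a skew-symmetric $A\in\D(n,T)$, with $\ii x$ an eigenvalue for every $x\in\Lambda$, that have the following property. Let $N$ be a seminorm with $N(1)=0$ and $N(\ii x)\le2T$ that satisfies \eqref{eq:P} for all $p,q$. Let $F$ be a formula defined at $A$, with symbol $f$. Suppose that \eqref{eq:S} holds whenever $p,q$ are the symbols of $X,Y$ in a solve $X^{-1}Y$ of $F$. Then
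\[
\sigma(F,A)\ge2N(f)/T.
\]
If $F$ is real and polynomial, then also $\|\iwid[F]([A_\epsilon])\|\ge4\epsilon N(f)/T$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $b$ be the largest power of two such that $2b^2\le n$. Then $b>\sqrt{n/8}$, so $b/(8k)\ge\mu\ge1$. Number the lines through the origin of $\mathbb F_b^2$ by $a=0,\dots,b$. Let $B_a$ be the matrix indexed by $\mathbb F_b^2$ whose entry $(u,v)$ is $1/b$ if $u-v$ lies on line $a$, and $0$ otherwise. It is an orthogonal projector. Moreover $B_aB_{a'}=E/b^2$ for $a\ne a'$, and $\sum_aB_a=I+E/b$. Hence
\[
\Pi_0:=B_0,\qquad\Pi_a:=B_a-E/b^2\quad(1\le a\le b)
\]
are mutually orthogonal symmetric projectors whose sum is $I$.

Choose $x_0,\dots,x_b\in\Lambda$ so that each point of $\Lambda$ occurs at least $t:=\lfloor b/k\rfloor$ times among $x_1,\dots,x_b$. Put
\[
c(p):=\frac1b\sum_{a=1}^bp(x_a),\qquad S(p):=\sum_{a=0}^bp(x_a)\Pi_a .
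\]
The diagonal entries of $S(p)$ all equal $c(p)+(p(x_0)-c(p))/b$. If $u\ne v$ and $u-v$ lies on line $a$, the entry $(u,v)$ equals $(p(x_a)-c(p))/b$. Each row therefore has at least $t(b-1)$ off-diagonal entries of modulus $\nu(p)/b$. For $u\ne v$, this gives
\begin{equation}\label{eq:row}
|S(p)_{uu}|+\frac12\sum_{w\ne u,v}|S(p)_{uw}|\ \ge\ |c(p)|+\frac{t(b-1)-3}{2b}\,\nu(p)\ \ge\ \omega(p),
\end{equation}
because $b\ge8$ implies that the fraction is at least $t/4\ge b/(8k)$. Since $S(p)$ is symmetric, the same holds for columns.

Let $A$ be $S(x)\otimes\Gamma$, bordered with zeros to order $n$. It is skew-symmetric and has the required norm and eigenvalues. Consider the leading block of order $2b^2$ of a term with symbol $p$. It has the form $S(p')\otimes I+S(p'')\otimes\Gamma$ with $p'+\ii p''=p$. In its $2\times2$ block $(u,w)$, each row and each column has absolute sum
\begin{equation}\label{eq:block}
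|S(p')_{uw}|+|S(p'')_{uw}|\ge|S(p)_{uw}|.
\end{equation}
The same applies to the inverse of a nonsingular term, with $1/p$ in place of $p$.

Let $r_X$ be the least entry of $R_X$ in the leading block. By \eqref{eq:row} and \eqref{eq:block}, the absolute row and column sums of the leading block of a term with symbol $p$ are at least $\omega(p)$. If $X,Y$ have symbols $p,q$, then \eqref{eq:rules} yields
\begin{equation}\label{eq:r}
r_{\alpha X+\beta Y}\ge|\alpha|r_X+|\beta|r_Y,\qquad r_{XY}\ge\omega(q)r_X+\omega(p)r_Y,
\end{equation}
and $r_{X^{-1}Y}\ge\omega(1/p)(r_Y+\omega(q/p)r_X)$. Since $r_A=1$, induction along the formula gives $r_X\ge N(p)/(2T)$ for every term. Adding four entries of a row proves the first claim.

For the second claim, let instead $2\epsilon r_X$ be the least width of an entry of the computed interval matrix $[X]$ in the blocks $(u,v)$ with $u\ne v$. It suffices to prove \eqref{eq:r} again. Its first inequality is immediate. For the second, the width of an entry of $[X][Y]$ in the block $(u,v)$ is a sum of widths of products, with one factor in the block $(u,w)$ of $[X]$ and the other in the block $(w,v)$ of $[Y]$. Apply \eqref{eq:wid}, taking for $x$ and $y$ the corresponding entries of $X$ and $Y$ at $A$. Use the bound $|y|\,\iwid[x]$ if $w=v$, the bound $|x|\,\iwid[y]$ if $w=u$, and the mean of the two bounds otherwise. Only widths from off-diagonal blocks occur. By \eqref{eq:row} and \eqref{eq:block}, the sum is at least $2\epsilon(\omega(q)r_X+\omega(p)r_Y)$.
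\end{proof}

\subsection{A seminorm that detects oscillations}

For the rest of this section, we fix
\[
d:=\ell^4,\qquad k:=\ell^5,\qquad\theta:=\tfrac12(1-1/\ell),
\]
and suppose that $\mu=\sqrt n/(23\ell^5)\ge1$. This implies $\ell\ge10$. For an interval $W$, we write $\theta W$ for the interval with the same center and $\theta$ times its length.

Let $\mathcal E_u\subset\C$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh u$ and $\sinh u$. Three classical facts are needed (see \cite[Theorem~1.2]{Ri} for the first, and \cite{DL} and \cite[Chapter~8]{Tr} for the other two, which are due to Bernstein).
\begin{itemize}
\item[(F1)] If a polynomial of degree at most $d$ is bounded by $1$ at the $d+1$ Chebyshev nodes of an interval, it is bounded by $1+\frac2\pi\ln(d+1)\le d-1$ on this interval.
\item[(F2)] A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{Du}$ on $\mathcal E_u$.
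\item[(F3)] A function that is analytic and bounded by $1$ on $\mathcal E_u$ is within $2e^{-du}/(e^u-1)$ of a polynomial of degree at most $d$ on $[-1,1]$.
\end{itemize}

Since $\mu$ decreases with $k$, the spectrum must contain few points. We place a few at each scale. A geometrically graded spectrum was used for a lower bound on the Lanczos method in \cite{MMS}.

\begin{definition}
A ladder is a sequence of intervals $W_0=[-T,T],W_1,\dots,W_J$ such that $W_{j+1}\subseteq\theta W_j$ and $W_J$ has length at least $4d$. Let $\Lambda_j$ be the set of the $d+1$ Chebyshev nodes of $W_j$. The spectrum $\Lambda$ of the ladder consists of $\Lambda_0,\dots,\Lambda_J$ and of $d+2$ consecutive multiples of $\pi$ chosen in $W_J$.
\end{definition}

These multiples exist because $4d\ge\pi(d+2)$. Every ladder has $J\le\log(T/(2d))\le\ell-3$, so its spectrum has at most $(J+2)(d+2)\le k$ points. Take $c$ and $A$ from Lemma~\ref{lem:test}. For a parameter $1\le\lambda\le\sqrt n$, define
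\[
\delta_j(p):=\min_{\deg P\le d}\ \max_{\Lambda\cap W_j}|p-P|,\qquad N(p):=\max\Bigl\{\nu(p),\ \max_{0\le j\le J}\lambda^j\delta_j(p)\Bigr\}.
\]
This is a discrete and local variant of the norm of an approximation space \cite[Chapter~7]{DL}. It is a seminorm, with $N(1)=0$ and $N(\ii x)=\nu(\ii x)\le2T$. Note also that $\delta_j(p)\le\min\{\nu(p),\|p\|\}$ and
\begin{equation}\label{eq:lambda}
\lambda^J\le2^{\frac12\log n\log T}\le2^{\ell^2/8}.
\end{equation}

\begin{lemma}\label{lem:osc}
If $|f(x)-e^{\ii x}|\le\frac12$ on $\Lambda$, then $N(f)\ge\lambda^J/2$.
\end{lemma}

\begin{proof}
Otherwise $\delta_J(f)<\frac12$, and some $P$ of degree at most $d$ satisfies $|P(x)-e^{\ii x}|<1$ at $d+2$ consecutive multiples of $\pi$. The real part of $P$ then changes sign $d+1$ times, which is impossible.
\end{proof}

\begin{lemma}\label{lem:product}
For all $p,q\in\C^\Lambda$,
\[
N(pq)\le\bigl(|c(q)|+2\lambda\nu(q)\bigr)N(p)+\bigl(|c(p)|+2\lambda\nu(p)\bigr)N(q).
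\]
In particular, \eqref{eq:P} holds if $\mu\ge2\lambda$.
\end{lemma}

\begin{proof}
We first show that a polynomial $G$ of degree at most $2d$, bounded by $1$ on $W$, is within $2\ell e^{-\ell^2/2}$ of a polynomial of degree at most $d$ on $\theta W$. We may take $W=[-1,1]$. Put $v:=1/\ell$ and $u:=\theta\sinh v$. Comparing semi-axes shows that $\theta\mathcal E_v\subseteq\mathcal E_u$, so $|G(\theta x)|\le e^{2du}$ on $\mathcal E_v$ by (F2). Since $\sinh v\le v(1+v^2/5)$,
\[
2u-v=(1-v)\sinh v-v\le-v^2/2 .
\]
By (F3), the error is at most $2v^{-1}e^{-dv^2/2}=2\ell e^{-\ell^2/2}$, as claimed.

Now $pq$ differs by a constant from $c(q)p+c(p)q+(p-c(p))(q-c(q))$. It therefore suffices to treat the case $c(p)=c(q)=0$, in which $\|p\|=\nu(p)$ and $\|q\|=\nu(q)$. Then $\delta_0(pq)\le\nu(pq)\le2\nu(p)\nu(q)$, which is within the required bound.

For $j\ge1$, let $P$ and $Q$ attain $\delta_{j-1}(p)$ and $\delta_{j-1}(q)$. On $\Lambda\cap W_{j-1}$ we have $|P|\le2\nu(p)$, $|Q|\le2\nu(q)$ and
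\[
|pq-PQ|\le\nu(q)\delta_{j-1}(p)+2\nu(p)\delta_{j-1}(q).
\]
By (F1), $|PQ|\le4d^2\nu(p)\nu(q)$ on $W_{j-1}$. Applying the first paragraph to $PQ$ gives
\[
\lambda^j\delta_j(pq)\le\lambda\nu(q)N(p)+2\lambda\nu(p)N(q)+8\ell^9e^{-\ell^2/2}\lambda^J\,\nu(p)\nu(q).
\]
By \eqref{eq:lambda} and $\ell\ge10$, the last term is at most $\nu(p)\nu(q)\le\lambda\nu(q)N(p)$.
\end{proof}

\subsection{Polynomial formulas}

The three lemmas give the lower bound for formulas without solves.

\begin{theorem}\label{thm:poly}
Suppose that $\sqrt n\ge46\ell^5$ and $T\ge8\ell^4$, and let
\[
\Sigma:=\frac1T\Bigl(\frac{\sqrt n}{46\ell^5}\Bigr)^{\lfloor\log(T/(8\ell^4))\rfloor}.
\]
There is a skew-symmetric $A\in\D(n,T)$, depending only on $n$ and $T$, such that:
\begin{itemize}
\item[(1)] Every polynomial formula with $\|F(A)-\exp(A)\|_2\le\frac12$ has $\sigma(F,A)\ge\Sigma$.
\item[(2)] For every real polynomial formula $F$ and every $\epsilon>0$, any interval matrix $[Y]$ that contains both $[F]([A_\epsilon])$ and $\exp(A)$ satisfies
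\[
\|\iwid[Y]\|\ge\min\{\tfrac12,\ 2\epsilon\Sigma\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\lambda:=\mu/2$, $J:=\lfloor\log(T/(8d))\rfloor$ and $W_j:=\theta^jW_0$. Since $(1-1/\ell)^J\ge\frac14$, the length of $W_J$ is at least $4d$, so this is a ladder. By Lemma~\ref{lem:product}, the seminorm $N$ can be used in Lemma~\ref{lem:test}.

For $x\in\Lambda$, the number $f(x)-e^{\ii x}$ is an eigenvalue of $F(A)-\exp(A)$. If this matrix has spectral norm or infinity norm at most $\frac12$, Lemma~\ref{lem:osc} gives $N(f)\ge\lambda^J/2=T\Sigma/2$. Lemma~\ref{lem:test} then proves (1). For (2), suppose that $\|\iwid[Y]\|<\frac12$. As $[Y]$ contains $F(A)$ and $\exp(A)$, we have $\|F(A)-\exp(A)\|<\frac12$, and the second claim of Lemma~\ref{lem:test} applies.
\end{proof}

No bound is placed on the length, the degree or the coefficients of $F$, and $F$ may be chosen with full knowledge of $A$ and $\epsilon$. Statement (2) also remains true if squares are evaluated optimally, as in \cite{KKMN}. In an off-diagonal entry, this evaluation replaces $[x_{ii}][x_{ij}]+[x_{ij}][x_{jj}]$ by $([x_{ii}]+[x_{jj}])[x_{ij}]$. In the leading block of any term at $A$ we have $x_{ii}=x_{jj}$, so the estimate in Lemma~\ref{lem:test} is unchanged.

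\subsection{Formulas with linear solves}

A solve can place a pole close to the spectrum and thereby cross many scales at once. The ladder must now be chosen so as to avoid the poles.

Let $F$ be a formula with at most $m\ge1$ solves that is defined on $\D(n,T)$. Call \emph{denominators} the symbols of the matrices that it inverts. They do not vanish on $[-T,T]$, since every $\ii x$ with $|x|\le T$ is an eigenvalue of a matrix of $\D(n,T)$. For a denominator $p$, let $P_j$ be its interpolant of degree at most $d$ on $\Lambda_j$. It depends only on $p$ and $W_j$. Let $w_j$ be the half-length of $W_j$, and let $D_j$ be the closed complex disc of radius $2w_j$ that has the same center.

\begin{lemma}\label{lem:ladder}
If $T\ge2d$, there is a ladder with
\begin{equation}\label{eq:J}
J=\Bigl\lfloor\frac{\log(T/(2\ell^4))}{\log(112\,\ell^6\sqrt m)}\Bigr\rfloor
\end{equation}
such that, for $2\le j\le J$:
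\begin{itemize}
\item[(1)] Every polynomial of degree at most $d$ that is bounded by $1$ on $W_{j-1}$ is bounded by $3$ on $D_j$.
\item[(2)] For every denominator, $|P_{j-2}(\zeta)|\ge\frac12|P_{j-2}(y)|$ for all $\zeta\in D_j$ and $y\in W_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_j$ be the set of real parts of the roots of the interpolants $P_j$ of all the denominators. It has at most $md$ points. Put $Z_{-1}:=\emptyset$ and $r:=\lceil\sqrt{md}\,\rceil$.

Suppose that $W_j$ has been chosen and contains at most $r$ points of $Z_{j-1}$. Divide $\frac14W_j$ into $2r$ half-open cells of equal length. At least $r$ cells miss $Z_{j-1}$, and one of these contains at most $md/r\le r$ points of $Z_j$. Let $W_{j+1}$ have the same center as this cell and be $7d$ times shorter. It contains at most $r$ points of $Z_j$, so the construction can continue. We have $W_{j+1}\subseteq\theta W_j$ and $w_j/w_{j+1}=56rd\le112\ell^6\sqrt m$. Hence $W_J$ has length at least $4d$.

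When $W_{j-1}$ is mapped onto $[-1,1]$, the disc $D_j$ is mapped into the rectangle $|\mathrm{Re}\,\zeta|\le\frac12$, $|\mathrm{Im}\,\zeta|\le\frac1{2d}$. This rectangle lies in $\mathcal E_{1/d}$, so (F2) proves (1).

The cell around $W_j$ misses $Z_{j-2}$. Each root of $P_{j-2}$ is therefore at distance at least $6dw_j$ from $y$, while $|\zeta-y|\le3w_j$. Factoring $P_{j-2}$ gives $|P_{j-2}(\zeta)|\ge(1-\frac1{2d})^d|P_{j-2}(y)|$, which proves (2).
\end{proof}

\begin{lemma}\label{lem:solve}
There is an absolute constant $C_0\ge2$ with the following property. For the ladder of Lemma~\ref{lem:ladder} and $\mu\ge C_0d^3\lambda$, inequality \eqref{eq:S} holds for every denominator $p$ and every $q\in\C^\Lambda$.
\end{lemma}

\begin{proof}
The sign $\lesssim$ denotes an inequality up to an absolute constant factor. Put $h:=1/p$ and $z:=q/p$. Replacing $q$ by $q-c(z)p$ leaves $N(z)$ and $\nu(z)$ unchanged, and increases $N(q)$ by at most $|c(z)|N(p)$. We may thus suppose that $c(z)=0$, and we have to prove
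\begin{equation}\label{eq:goal}
N(z)\le\bigl(|c(h)|+\mu\nu(h)\bigr)\bigl(N(q)+\mu\|z\|N(p)\bigr).
\end{equation}
The identity $z(x)-z(y)=h(x)\bigl(q(x)-q(y)-z(y)(p(x)-p(y))\bigr)$ gives $\|z\|=\nu(z)\le2\|h\|(N(q)+\|z\|N(p))$. At a point where $|h|$ is largest, $|q|\le\|z\|/\|h\|$. Consequently
\begin{equation}\label{eq:q}
\|q\|\le\|z\|/\|h\|+2\nu(q)\le4\bigl(N(q)+\|z\|N(p)\bigr).
\end{equation}

\emph{An auxiliary estimate.} Let $t:=1-c(h)p$ and $\tau:=\|t\|$. We claim that, for $(g,\gamma,\gamma')$ equal to either $(1,1,0)$ or $(t^2,\tau^2,\tau)$,
\begin{equation}\label{eq:aux}
N(gz)\lesssim d^3\lambda\|h\|\bigl(\gamma N(q)+\lambda(\gamma+\gamma')\|z\|N(p)\bigr).
\end{equation}
The quantities $\nu(gz)$ and $\lambda^j\delta_j(gz)$ with $j\le1$ are at most $2\lambda\gamma\|h\|\,\|q\|$, so \eqref{eq:q} covers them.

Let $j\ge2$, $P:=P_{j-2}$ and $\xi:=\delta_{j-2}(p)$. Then $\lambda^j\xi\le\lambda^2N(p)$. Applying (F1) to the difference between $P$ and a best approximation gives $|p-P|\le d\xi$ on $\Lambda\cap W_{j-2}$. If $d\xi\|h\|>\frac12$, then
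\[
\delta_j(gz)\le\gamma\|z\|\le2d\gamma\|h\|\,\|z\|\,\xi,
\]
which is sufficient. Suppose therefore that $d\xi\|h\|\le\frac12$. Then $|P|\ge1/(2\|h\|)$ on $\Lambda\cap W_{j-2}$.

Let $Q$ attain $\delta_{j-1}(q)$. Let $G:=1$ in the first case, and $G:=(1-c(h)P)^2$ in the second. Since $1-c(h)P$ interpolates $t$ on $\Lambda_{j-2}$, it is bounded by $(d-1)\tau$ on $W_{j-2}$. In both cases we obtain $|G|\le d^2\gamma$ on $W_{j-2}$ and $|g-G|\le d^2\gamma'\|h\|\xi$ on $\Lambda\cap W_{j-2}$. From $z-Q/P=(q-Q+z(P-p))/P$ it follows that, on $\Lambda\cap W_j$,
\[
\Bigl|gz-\frac{GQ}P\Bigr|\le d^2\gamma'\|h\|\,\|z\|\,\xi+2d^2\gamma\|h\|\bigl(\delta_{j-1}(q)+d\|z\|\xi\bigr).
\]
After multiplication by $\lambda^j$, this is within the bound \eqref{eq:aux}.

It remains to replace $GQ/P$ by a polynomial. By (F1) and Lemma~\ref{lem:ladder}, on $D_j$ we have $|Q|\le6d\|q\|$, $|G|\le9d^2\gamma$ and $|P|\ge1/(4\|h\|)$. Cauchy's estimates show that the Taylor polynomial of degree $d$ of $GQ/P$ at the center of $D_j$ has error at most $216\,d^3\gamma\|h\|\,\|q\|\,2^{-d}$ on $W_j$. Since $\lambda^j2^{-d}\le1$ by \eqref{eq:lambda}, inequality \eqref{eq:q} completes the proof of \eqref{eq:aux}.

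\emph{Proof of \eqref{eq:goal}.} Put $a:=|c(h)|$. If $\nu(h)\ge a/4$, then $\|h\|\le5\nu(h)$, and \eqref{eq:aux} with $g=1$ proves \eqref{eq:goal} when $C_0$ is large enough.

Otherwise $\frac34a\le|h|\le\frac54a$ on $\Lambda$. As $t=(h-c(h))/h$ and $q=z/h$, we get $\tau\le1$, $a\tau\le\frac43\nu(h)$ and $a\|q\|\le\frac43\|z\|$. Applying $z=c(h)q+tz$ twice gives
\[
z=c(h)\,q+c(h)\,tq+t^2z .
\]
The first term has seminorm exactly $aN(q)$. For the second, Lemma~\ref{lem:product} and $N(t)=aN(p)$ give
\[
aN(tq)\le5\lambda a\bigl(\tau N(q)+\|q\|\,aN(p)\bigr)\lesssim\lambda\nu(h)N(q)+\lambda a\|z\|N(p).
\]
For the third, \eqref{eq:aux} gives $N(t^2z)\lesssim d^3\lambda\nu(h)(N(q)+\lambda\|z\|N(p))$. When $C_0$ is large enough, the sum of the three bounds is at most
\[
aN(q)+\mu\nu(h)N(q)+\mu a\|z\|N(p)+\mu^2\nu(h)\|z\|N(p),
\]
which is the right-hand side of \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:rational}
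There is an absolute constant $C$ such that, if $\sqrt n\ge C\ell^{17}$, $T\ge2\ell^4$ and $m\ge1$, then
\[
\sigma_m(n,T)\ge\frac1T\Bigl(\frac{\sqrt n}{C\ell^{17}}\Bigr)^{J},
\]
where $J$ is given by \eqref{eq:J}.
\end{theorem}

\begin{proof}
Take $C:=23C_0$ and $\lambda:=\mu/(C_0d^3)=\sqrt n/(C\ell^{17})$. Given a formula $F$ admitted in the definition of $\sigma_m(n,T)$, choose the ladder of Lemma~\ref{lem:ladder}. Lemmas~\ref{lem:product} and~\ref{lem:solve} verify the hypotheses of Lemma~\ref{lem:test}. As in the proof of Theorem~\ref{thm:poly}, Lemma~\ref{lem:osc} gives $N(f)\ge\lambda^J/2$. Hence $\sigma(F,A)\ge\lambda^J/T$.
\end{proof}

In contrast with Theorem~\ref{thm:poly}, the test matrix here depends on the formula.

\section{Algorithms that Attain the Lower Bounds}\label{s:upper}

This section analyzes two processes. The first is scaling and squaring. The second replaces each square by a higher power, computed with solves.

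\subsection{Scaling and squaring}\label{ss:SS}

The operator $[\mathcal S]([A],L,K)$ of \cite{G} evaluates the Taylor polynomial $H_K$ of degree $K$ at $[A]/2^L$ in Horner form. It then adds the remainder
\[
\frac{\alpha^{K+1}}{(K+1)!\,\bigl(1-\frac{\alpha}{K+2}\bigr)}\,[-E,E],\qquad\alpha:=\max_{A\in[A]}\|A/2^L\|,
\]
and squares the result $L$ times.

\begin{theorem}\label{thm:SS}
Let $A\in\D(n,T)$, $L:=\lceil\log(4\sqrt n\,T)\rceil$ and $\beta:=4n(\frac32\sqrt n)^L$. If $0<\epsilon\le1/\beta$ and $2^K\ge2^L/\epsilon$, then
\[
\|\iwid[\mathcal S]([A_\epsilon],L,K)\|\le2\sqrt n\,\beta\,\epsilon .
\]
For all large enough $K$, the underlying formula has amplification at most $\sqrt n\,\beta$ on $\D(n,T)$.
\end{theorem}

\begin{proof}
Write $\langle X,R\rangle:=[X-R,X+R]$, and recall that
\begin{equation}\label{eq:midrad}
\langle X,R\rangle\langle Y,R'\rangle\subseteq\langle XY,\ |X|R'+R|Y|+RR'\rangle .
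\end{equation}
Let $B:=A/2^L$ and $\Delta:=\epsilon2^{-L}E$. By \eqref{eq:norms}, both $|B|$ and $\Delta$ have infinity norm and spectral norm at most $\frac14$. The Horner form has nonnegative coefficients, so induction with \eqref{eq:midrad} shows that it maps $\langle B,\Delta\rangle$ into
\[
\bigl\langle H_K(B),\ H_K(|B|+\Delta)-H_K(|B|)\bigr\rangle .
\]
This radius has spectral norm at most $e^{1/2}\|\Delta\|_2\le2n\epsilon2^{-L}$. The entries of the remainder and those of $H_K(B)-\exp(B)$ have magnitude at most $2^{-K}\le\epsilon2^{-L}$. The matrix to be squared is thus contained in $\langle\exp(B),R\rangle$ with $\|R\|_2\le4n\epsilon2^{-L}$.

Since $\|\exp(tA)\|_2\le1$, \eqref{eq:norms} and \eqref{eq:midrad} show that each squaring multiplies $\|R\|_2$ by at most $3\sqrt n$, as long as $\|R\|_2\le1$. Hence $\|R\|_2\le\beta\epsilon\le1$ throughout the $L$ squarings, and \eqref{eq:norms} gives the first claim.

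For the second claim, the first-order radius of $H_K(B)$ likewise has spectral norm at most $2n2^{-L}$. For large $K$, all the matrices that are squared have spectral norm at most $\frac32$, uniformly on $\D(n,T)$. Each squaring then multiplies this radius by at most $3\sqrt n$ in spectral norm.
\end{proof}

The Horner form needs about $\frac12\log n$ extra squarings in order to make $|B|$ small. They are negligible when $\log n=o(\log T)$. Otherwise they can be avoided by computing the powers in a balanced way.

\begin{theorem}\label{thm:balanced}
Let $L:=\lceil\log T\rceil$ and $B:=A/2^L$. Let $F_K$ compute $B^j$ as $B^{\lceil j/2\rceil}B^{\lfloor j/2\rfloor}$ for $2\le j\le K$, form $\sum_{j=0}^KB^j/j!$, and square it $L$ times. Then $F_K$ tends to $\exp$ uniformly on $\D(n,T)$. With $\kappa:=\log(2\sqrt n)$, for all large enough $K$ and all $A\in\D(n,T)$,
\[
\sigma(F_K,A)\le31\,n^2\kappa^\kappa(3\sqrt n)^{L}.
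\]
\end{theorem}

\begin{proof}
The convergence is clear. Since $\|B\|_2\le1$, induction with \eqref{eq:norms} and \eqref{eq:rules} gives
\[
\|R_{B^j}\|_2\le n(2\sqrt n)^{\lceil\log j\rceil}\le2n^{3/2}j^\kappa\le2n^{3/2}\kappa^\kappa e^j .
\]
The first-order radius of the sum therefore has spectral norm at most $2e^en^{3/2}\kappa^\kappa$. The squarings are treated as in the previous proof.
\end{proof}

\subsection{Scaling and powering by partial fractions}

A high power can be computed by one layer of divisions. This idea is due to Kung \cite{Ku}, and the formula used here is the trapezoidal rule for Cauchy's integral (cf.\ \cite{FH} for contour integrals in interval arithmetic). For a polynomial $g$ of degree less than $K$ and a matrix $U$ with $\|U\|_2<\rho$, expanding the Neumann series gives
\begin{equation}\label{eq:Phi}
\Phi_{g,\rho}(U):=\frac1K\sum_{\zeta^K=\rho^K}g(\zeta)\,(I-U/\zeta)^{-1}=g(U)\bigl(I-(U/\rho)^K\bigr)^{-1}.
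\end{equation}
The sum is a formula with $K$ solves.

\begin{theorem}\label{thm:powering}
Let $M$ be an integer with $2\le M\le T$, let $s:=\lceil\log T/\log M\rceil$ and let $0<\eta\le\frac12$. There is a formula $F$ with $O\bigl(M\ell(\ell+\log\frac1\eta)\bigr)$ solves such that, for all $A\in\D(n,T)$,
\[
\|F(A)-\exp(A)\|_2\le\eta\qquad\text{and}\qquad\sigma(F,A)\le n^{3/2}(16nM^2)^{s+1}.
\]
\end{theorem}

\begin{proof}
Put $\gamma:=\eta(3M)^{-s}$, $K:=M\lceil\log(4/\gamma)\rceil$ and $\rho:=4^{1/M}$. Define
\[
U_0:=\Phi_{H_{K-1},2}(A/M^s),\qquad U_{j+1}:=\Phi_{x^M,\rho}(U_j),\qquad F(A):=U_s .
\]
This uses $(s+1)K$ solves, which is of the stated order because $s\le\ell$ and $s\log(3M)=O(\ell)$.

Let $\xi_j:=\|U_j-\exp(M^{j-s}A)\|_2$. By \eqref{eq:Phi}, $\xi_0\le2e\,2^{-K}+2/K!\le\gamma$. Suppose that $\xi_j\le(3M)^j\gamma$ with $j<s$. Then $\|U_j\|_2\le1+\frac1{2M}\le2^{1/M}$. So $U_{j+1}$ is defined, and $\|(U_j/\rho)^K\|_2\le2^{-K/M}\le\gamma/4$. Hence \eqref{eq:Phi} gives
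\[
\xi_{j+1}\le2M\xi_j+\gamma\le(3M)^{j+1}\gamma .
\]
By induction, $\xi_s\le\eta$.

In the step from $U_j$ to $U_{j+1}$, we have $|g(\zeta)|=4$ and $\|(I-U_j/\zeta)^{-1}\|_2\le(1-2^{-1/M})^{-1}\le2M$. By \eqref{eq:norms} and \eqref{eq:rules}, this step multiplies the spectral norm of the first-order radius by at most $16nM^2$. In the initial step, $|g(\zeta)|\le e^2$ and the inverses have norm at most $2$, so the factor is at most $4e^2n\le16nM^2$. Finally $\|R_{A/M^s}\|_2\le n$, and \eqref{eq:norms} concludes the proof.
\end{proof}

\section{Comparison of the Bounds}

The lower and upper bounds agree to leading order in the exponent.

\begin{theorem}\label{thm:main}
Let $n,T\to\infty$ with $\log\log T=o(\log n)$ and $\log\log n=o(\log T)$.
\begin{itemize}
\item[(1)] We have $\log\sigma_0(n,T)=(\frac12+o(1))\log n\log T$. This value is attained by the scaling and squaring formula of Theorem~\ref{thm:balanced}. If $\log n=o(\log T)$, it is also attained by that of Theorem~\ref{thm:SS}.
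\item[(2)] If $\log\log(nT)=o(\log m)$ and $\log m=o(\log\min\{n,T\})$, then
\[
\log\sigma_m(n,T)=(1+o(1))\,\frac{\log n\,\log T}{\log m}.
\]
\item[(3)] We have $\sigma_m(n,T)\le(nT)^{O(1)}$ if and only if $m\ge\min\{n,T\}^{\Omega(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u:=\log\min\{n,T\}$. The hypotheses say that $\log\ell=o(u)$, so the conditions of Theorems~\ref{thm:poly} and~\ref{thm:rational} eventually hold.

For (1), the bounds of Theorems~\ref{thm:poly} and~\ref{thm:balanced} both have logarithm $(\frac12+o(1))\log n\log T$. The amplification bound of Theorem~\ref{thm:SS} has logarithm $(\frac12+o(1))\log n\,(\log T+\frac12\log n)$.

For (2), the integer \eqref{eq:J} is $(2+o(1))\log T/\log m$, and $\log T$ is negligible compared with $\log n\log T/\log m$. Theorem~\ref{thm:rational} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:powering} with $\eta=\frac12$ and $M=\lfloor m/(C'\ell^2)\rfloor$, where $C'$ is a large constant. Then $\log M=(1+o(1))\log m=o(\log n)$ and $s\to\infty$.

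For (3), Theorem~\ref{thm:rational} and $\sigma_0\ge\sigma_1$ give, uniformly in $m\ge0$,
\begin{equation}\label{eq:allm}
\log\sigma_m(n,T)\ge c_0\,\frac{\log n\,\log T}{\log(m+\ell)}-\log(nT)
\end{equation}
with an absolute constant $c_0>0$. A polynomial bound on $\sigma_m$ thus forces $\log(m+\ell)=\Omega(u)$, and hence $\log m=\Omega(u)$. Conversely, let $m\ge2^{au}$ with $0<a\le1$ fixed. Theorem~\ref{thm:powering} with $M=\lfloor2^{au/2}\rfloor$ eventually uses at most $m$ solves. It gives $\log\sigma_m(n,T)=O(\log n\log T/u)=O(\log(nT))$.
\end{proof}

\begin{example}
Let $T=n$. The least amplification of a polynomial formula is $n^{(1/2+o(1))\log n}$. With $\lfloor2^{\sqrt{\log n}}\rfloor$ solves it falls to $n^{(1+o(1))\sqrt{\log n}}$, and with $\lfloor n^a\rfloor$ solves it is polynomial for every fixed $a>0$. By \eqref{eq:allm}, every formula with polylogarithmically many solves, such as a Pad\'e approximant followed by squarings, has worst-case amplification $n^{\Omega(\log n/\log\log n)}$. In this last range of $m$, the bounds on $\log\sigma_m$ proved here differ by a factor $O(\log\log n)$.
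\end{example}

Theorems~\ref{thm:poly} and~\ref{thm:SS} also show how precisely the data must be known. Under \eqref{eq:regime}, an enclosure obtained from a real polynomial formula can have $\|\iwid[Y]\|<\frac12$ on the matrix of Theorem~\ref{thm:poly} only if
\[
\log(1/\epsilon)\ge(\tfrac12-o(1))\log n\log T .
\]
When moreover $\log n=o(\log T)$, a precision of $(\frac12+o(1))\log n\log T$ bits suffices for $[\mathcal S]$ on the whole of $\D(n,T)$. By \eqref{eq:exact}, the exact range needs only $2\log n+O(1)$ bits.

\begin{thebibliography}{99}

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{FH} A.~Frommer and B.~Hashemi, Computing enclosures for the matrix exponential, \emph{SIAM J. Matrix Anal. Appl.} 41 (2020).

\bibitem{GS} T.~N. Gambill and R.~D. Skeel, Logarithmic reduction of the wrapping effect with application to ordinary differential equations, \emph{SIAM J. Numer. Anal.} 25 (1988), 153--162.

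\bibitem{G} A.~Goldsztejn, On the exponentiation of interval matrices, arXiv:0908.3954, 2009.

\bibitem{GN} A.~Goldsztejn and A.~Neumaier, On the exponentiation of interval matrices, \emph{Reliab. Comput.} 20 (2014), 53--72.

\bibitem{HHR} D.~Hartman, M.~Hlad\'ik and D.~\v{R}\'iha, Computing the spectral decomposition of interval matrices and a study on interval matrix powers, arXiv:1912.05275, 2019.

\bibitem{JFR} E.~Jarlebring, M.~Fasi and E.~Ringh, Computational graphs for matrix functions, arXiv:2107.12198, 2021.

\bibitem{KKMN} O.~Kosheleva, V.~Kreinovich, G.~Mayer and H.~T. Nguyen, Computing the cube of an interval matrix is NP-hard, \emph{Proc. ACM Symposium on Applied Computing}, 2005, 1449--1453.

\bibitem{Ku} H.~T. Kung, New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences, \emph{J. ACM} 23 (1976), 252--261.

\bibitem{Ml} W.~Miller, Computational complexity and numerical stability, \emph{SIAM J. Comput.} 4 (1975), 97--107.

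\bibitem{Mi} S.~Miyajima, Verified computation of the matrix exponential, \emph{Adv. Comput. Math.} 45 (2019).

\bibitem{MMS} C.~Musco, C.~Musco and A.~Sidford, Stability of the Lanczos method for matrix function approximation, arXiv:1708.07788, 2017.

\bibitem{Ne} A.~Neumaier, \emph{Interval Methods for Systems of Equations}, Cambridge University Press, 1990.

\bibitem{OM} E.~P. Oppenheimer and A.~N. Michel, Application of interval analysis techniques to linear systems. II. The interval matrix exponential function, \emph{IEEE Trans. Circuits Syst.} 35 (1988), 1230--1242.

\bibitem{Re} N.~Revol, Affine iterations and wrapping effect: various approaches, \emph{Acta Cybernet.} 26 (2023), 129--147.

\bibitem{Ri} T.~J. Rivlin, \emph{Chebyshev Polynomials}, second edition, Wiley, 1990.

\bibitem{Tr} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\end{thebibliography}

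\end{document}
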